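\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sequential Exchange Monte Carlo: Gaussian Fluctuations and Polynomial Cost without Global Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multimodal posterior distributions are usually sampled through a ladder of temperatures.
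Sequential exchange Monte Carlo (SEMC) runs one Markov chain per temperature and lets it swap states with the stored samples of the previous temperature.
Its existing guarantee is convergence in probability on dyadic partitions, with no rate, and the proof treats the stored samples as fixed although the swaps overwrite them.
In this study, we analyze the algorithm with the overwriting included.
For a bounded likelihood and arbitrary invariant kernels, we prove sub-Gaussian concentration and a central limit theorem with an explicit variance, which also covers the free energy.
We then prove that one MCMC step per exchange suffices for polynomial cost on multimodal distributions, assuming only mixing within the modes and a lower bound on their masses.
The proof uses a dissipation inequality produced by the overwriting.
A two-state example shows that the variance can grow exponentially when the temperature spacing exceeds a constant multiple of the spectral gap.
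\end{abstract}

\section{Introduction}
Bayesian model selection requires posterior expectations and free energies, and local Markov chain Monte Carlo (MCMC) estimates both poorly when the posterior has separated modes.
Replica exchange \cite{HN} and sequential Monte Carlo samplers (SMCS) \cite{DDJ} are the standard remedies.
Nabika, Nagata, Katakami, Mizumaki and Okada \cite{SEMC} combined them into sequential exchange Monte Carlo (SEMC).
Their main theorem states that its histograms converge in probability. It does not say how many samples or temperatures are needed.

Two lines of work are close to this question.
The first concerns chains that draw proposals from earlier samples, such as the equi-energy sampler \cite{KZW} and sequential MCMC.
Moment bounds and central limit theorems are known for methods of this type \cite{Atchade,BDD,Bercu,FMPV,FDJ}.
These chains only read the earlier samples.
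In SEMC, every accepted exchange replaces a stored sample, so a positive fraction of the store changes during one stage.
We will see that this changes the limiting variance.

The second concerns finite-sample bounds for SMCS.
Marion, Mathews and Schmidler \cite{MMS} and Le Fay, Chopin and Vihola \cite{LCV} assume global mixing.
The multimodal results in \cite{EM,Schweizer,PJT,MS} forbid or restrict moves between modes, and \cite{HIS} treats Langevin dynamics at low temperature.
Lee and Santana-Gijzen \cite{LS} allow moves between modes. They assume a log-Sobolev inequality in each mixture component and run the kernel for a local mixing time at each temperature.
None of these results applies to exchange moves.

This study proves three results for SEMC with $T$ samples at each of $L$ temperatures.
First, the error is sub-Gaussian on the scale $T^{-1/2}$ and asymptotically normal, with no continuity or ergodicity assumption.
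Second, the finite-sample error is polynomial in $L$ and in one linear stability constant.
Third, local Poincar\'e inequalities bound that constant. This gives polynomial cost on multimodal distributions with a single MCMC step per exchange.
To our knowledge, no quantitative guarantee for SEMC was previously available.

Section 2 fixes the setting, and Section 3 states the theorems.
Section 4 gives examples, Section 5 discusses the scope of the results, and Section 6 concludes.
The appendices contain the complete proofs.

\section{Background}
\subsection{Bayesian Inference}
Let $\pi_1$ be a prior on a measurable space $\Theta$, and let $H:\Theta\to\mathbb R$ be the negative log-likelihood, written $NE$ in \cite{SEMC}.
We assume throughout that the likelihood is bounded, and we shift $H$ so that $H\ge0$.
For fixed $0=\beta_1<\dots<\beta_L=1$, put
\[
\pi_l\propto e^{-\beta_lH}\pi_1,\qquad w_l=\frac{d\pi_l}{d\pi_{l-1}}\propto e^{-(\beta_l-\beta_{l-1})H},\qquad M_l=\sup w_l<\infty .
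\]
The free energy is $F=-\log\pi_1(e^{-H})$.

\subsection{Sequential Exchange Monte Carlo}
\subsubsection{Algorithm}
Let $\eta_1$ be the empirical measure of $T\ge2$ independent draws from $\pi_1$.
For $l\ge2$, let $P_l$ be a Markov kernel that leaves $\pi_l$ invariant.
Within stage $l$ we write
\[
\mu=\pi_{l-1},\quad \pi=\pi_l,\quad w=w_l,\quad P=P_l,\quad \alpha(x,y)=\min\{1,w(y)/w(x)\}.
\]
The $T$ outputs of stage $l-1$ form the \emph{reservoir}. Its empirical measure after $i$ steps is $\nu_i$, so $\nu_0=\eta_{l-1}$.
\begin{enumerate}
\item Draw $X_0$ from $w\nu_0/\nu_0(w)$.
\item For $i=0,\dots,T-1$, draw $X_i'\sim P(X_i,\cdot)$ and pick a reservoir entry $y$ uniformly.
With probability $\alpha(X_i',y)$, set $X_{i+1}=y$ and overwrite that entry with $X_i'$. Otherwise set $X_{i+1}=X_i'$.
\item Output $X_0,\dots,X_{T-1}$, with empirical measure $\eta_l$.
\end{enumerate}
This is Algorithm 3 of \cite{SEMC}, with one extra final step that does not affect the output.
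The free energy estimator $\widehat F=-\sum_{l\ge2}\log\eta_{l-1}(e^{-(\beta_l-\beta_{l-1})H})$ satisfies
\begin{equation}\label{eq:F}
\widehat F-F=-\sum_{l=2}^L\log\eta_{l-1}(w_l).
\end{equation}

Theorem 3.1 of \cite{SEMC} takes $\Theta\subset\mathbb R^d$, continuous densities and random-walk Metropolis kernels.
It asserts that $\|\eta_l-\pi_l\|_\Delta$ is small with high probability when the dyadic partition $\Delta$ is fine and $T$ is large. Here $\|\cdot\|_\Delta$ is the largest discrepancy over unions of cells.
Its proof also uses $M_l<\infty$, and it draws the exchange partner from $\nu_0$ at every step.
We call that model the \emph{frozen reservoir}.

\subsubsection{MCMC Kernel}
We never assume reversibility, so coordinate sweeps are allowed.
Let $\cE_l(f)=\frac12\iint\pi_l(dx)P_l(x,dy)(f(x)-f(y))^2$.
When we need local mixing, we use the defective Poincar\'e inequality
\begin{equation}\label{eq:LM}
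\pi_l(f^2)\le\tau\,\cE_l(f)+B\,\pi_l(|f|)^2\qquad(f\in L^2(\pi_l),\ 2\le l\le L),
\end{equation}
with $\tau,B\ge1$; compare \cite{Wang}.

To see its meaning, suppose that $\pi_l=\sum_ja_j\pi^j$ is a mixture with $\sum_ja_j\Var_{\pi^j}(f)\le\tau\cE_l(f)$.
This holds, for instance, if the restrictions of $P_l$ to the cells of a partition have spectral gap at least $1/\tau$.
Since $\sum_ja_j\pi^j(f)^2\le\pi_l(|f|)^2/\min_ja_j$, we obtain \eqref{eq:LM} with $B=1/\min_ja_j$.
The decomposition may change with $l$, and moves between modes may be frequent, rare or impossible.

\section{Theoretical Validity}
\subsection{Propagation of Errors}
Write $\Pi f=\pi(f)$. For a signed measure $\xi$, put
\[
A_\xi f(x)=\int\xi(dy)\,\alpha(x,y)\,(f(x)-f(y)).
\]
Let $A=A_\mu$, $S=I-A$ and $R=\sum_{j\ge0}(PS)^j(I-\Pi)$. The series converges by Lemma \ref{lem:op}.
For a function $f$, solve the linear equation
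\begin{equation}\label{eq:ode}
g_t=R(f+PAh_t),\qquad \dot h_t=-wA(g_t-h_t)
\end{equation}
backward from $h_t=0$ at $t=1$. Define $D_lf=h_0$ and, when $\pi(f)=0$,
\[
s_l^2(f)=2\int_0^1\pi(fg_t)\,dt-\pi(f^2)-\mu\big((D_lf)^2\big).
\]
To first order, stage $l$ inherits the error of stage $l-1$ on the function $D_lf$ and adds noise of variance $s_l^2(f)/T$.
The stability constant is
\[
K=\max_{1\le k\le l\le L}\|D_{k+1}\cdots D_l\|_{L^2(\pi_l)\to L^2(\pi_k)}\ \ge1 .
\]

\subsection{Rate of Convergence}
\begin{theorem}\label{thm:rate}
Let the $P_l$ be arbitrary invariant kernels.
\begin{enumerate}
\item[(i)] There is a constant $C$, depending only on $L$ and $\max_lM_l$, such that for all $l$, all measurable $|f|\le1$ and all $\epsilon>0$,
\[
\Pr\big(|\eta_l(f)-\pi_l(f)|>\epsilon\big)\le2e^{-T\epsilon^2/C},\qquad
|\E\eta_l(f)-\pi_l(f)|\le\frac{C\log^2T}{T}.
\]
The tail bound also holds for $\nu_i(f)-\pi_{l-1}(f)$ at each step $i$ of stage $l$.
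\item[(ii)] For bounded $\varphi_1,\dots,\varphi_L$, put $f_L=\varphi_L-\pi_L(\varphi_L)$ and $f_{l}=\varphi_{l}-\pi_{l}(\varphi_{l})+D_{l+1}f_{l+1}$ for $l<L$. Then, as $T\to\infty$,
\[
\sqrt T\sum_{l=1}^L(\eta_l-\pi_l)(\varphi_l)\Rightarrow\mathcal N(0,\sigma^2),\qquad
\sigma^2=\pi_1(f_1^2)+\sum_{l=2}^Ls_l^2(f_l).
\]
In particular, $\sqrt T(\widehat F-F)$ has this limit with $\varphi_l=w_{l+1}$ for $l<L$ and $\varphi_L=0$.
\end{enumerate}
\end{theorem}

This contains the conclusion of \cite{SEMC}.
Given any countable partition $\Delta$, choose finitely many cells of total mass at least $1-\epsilon/4$ and apply (i) to all their unions.
Then $\Pr(\|\eta_l-\pi_l\|_\Delta>\epsilon)$ decays exponentially in $T$, and the convergence is almost sure by the Borel--Cantelli lemma.

\paragraph{Sketch of proof.}
We follow the chain and the reservoir together through $g_{i/T}(X_i)+T(\nu_i-\mu)(h_{i/T})$.
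Equation \eqref{eq:ode} cancels the part of its drift that is linear in the reservoir error. A martingale and a quadratic remainder are left.
Appendices \ref{app:id} and \ref{app:rate} give the proof.

\subsection{Dependence on the Number of Temperatures}
The constant in Theorem \ref{thm:rate} may grow exponentially with $L$.
For the next two theorems, assume that
\begin{equation}\label{eq:two}
w_l(x)\le M\,w_l(y)\qquad\text{for all }l,x,y,
\end{equation}
and put $\Lambda=1+\sum_{l\ge2}(\sup w_l-\inf w_l)$.

\begin{theorem}\label{thm:finite}
Assume \eqref{eq:two}. There are a constant $C$, depending only on $M$, and an event $\cG$ with $\Pr(\cG^c)\le CK^6\Lambda^4L^2/T$ such that, for all $l$ and $f\in L^2(\pi_l)$,
\[
\E\big[\one_\cG(\eta_l(f)-\pi_l(f))^2\big]\le\frac{CK^2L}{T}\Var_{\pi_l}(f),\qquad
\E\big[\one_\cG(\widehat F-F)^2\big]\le\frac{CK^2\Lambda^2L}{T}.
\]
\end{theorem}

\begin{theorem}\label{thm:stab}
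Assume \eqref{eq:two}, and put $\delta=M-1$.
\begin{enumerate}
\item[(a)] For arbitrary kernels, $K\le\prod_lM_l=\sup d\pi_L/d\pi_1$, whatever the ladder.
\item[(b)] There is an absolute constant $c_0>0$ with the following property. If \eqref{eq:LM} holds, $\delta\le1/(6\tau)$ and $B\delta^2L(1+\delta L)\le c_0$, then $K\le4\sqrt B$.
\item[(c)] Let $(\Theta_j)$ be a finite partition into cells of positive mass that no $P_l$ can leave.
Suppose that $\sum_j\pi_l(\Theta_j)\Var_{\pi_l(\cdot|\Theta_j)}(f)\le\tau\cE_l(f)$ for all $l\ge2$ and all $f$, with $\tau\ge1$. Put
\[
B'=\max_{j,\ k\le l}\frac{\pi_l(\Theta_j)}{\pi_k(\Theta_j)},\qquad \rho^2=\frac\tau2\big(1-e^{-2M^2/\tau}\big).
\]
If $\rho<1$, then $K\le3M\sqrt{B'}/(1-\rho)$.
In particular, $K\le23M\sqrt{B'}$ if $\tau\le3/2$, and $K\le43\tau\sqrt{B'}$ if $\log M\le1/(12\tau)$.
\end{enumerate}
\end{theorem}

\paragraph{Sketch of proof.}
We stop the algorithm when certain statistics of the reservoir become inaccurate.
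Until then, the law of each sample is dominated by a constant multiple of its target, and the quadratic remainder is a small multiple of the error.
The bounds on $K$ follow from an energy inequality: the squared norm of a reservoir perturbation decreases at a rate of at least twice the Dirichlet form of the perturbation it causes in the chain.
Appendices \ref{app:finite} and \ref{app:stab} give the proofs.

\subsection{Cost for Multimodal Distributions}
Our main result does not require \eqref{eq:two}, so $H$ may be unbounded above.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property.
Assume \eqref{eq:LM}, let $H_*\ge1$, and use the ladder $\beta_l=(l-1)/(L-1)$ with
\[
L\ge C(\tau H_*+BH_*^3).
\]
Then there is an event $\cG$ with
\[
\Pr(\cG^c)\le C\Big(\frac{B^3H_*^4L^2}{T}+LT\,\pi_1(H>H_*)\Big)
\]
such that, for all $l$ and $f\in L^2(\pi_l)$,
\[
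\E\big[\one_\cG(\eta_l(f)-\pi_l(f))^2\big]\le\frac{CBL}{T}\Var_{\pi_l}(f),\qquad
\E\big[\one_\cG(\widehat F-F)^2\big]\le\frac{CBH_*^2L}{T}.
\]
\end{theorem}

If $H\le H_*$, then $T$ of order $B^3H_*^4L^2+BH_*^2L/\epsilon^2$ gives $|\widehat F-F|\le\epsilon$ with probability at least $3/4$.
The number $LT$ of MCMC steps is therefore polynomial in $\tau$, $B$, $H_*$ and $1/\epsilon$.
If $H$ has an exponential tail under the prior, it suffices to take $H_*$ proportional to $\log(LT)$.

\paragraph{Sketch of proof.}
We couple SEMC with a copy restricted to $\{H\le H_*\}$ and apply Theorems \ref{thm:finite} and \ref{thm:stab}(b) to the copy.
Appendix \ref{app:main} gives the proof.

\section{Examples}
\subsection{Sampling from a Multimodal Distribution}
Let $\Theta=\{0,\dots,n\}$ with the uniform prior, and use the Metropolis kernel with proposals $\pm1$.
Suppose that $\Theta$ splits into intervals on each of which $H$ decreases to a value at most $1$ and then increases.
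Every interval has mass at least $1/(e(n+1))$ at every temperature.
The Cauchy--Schwarz inequality along the path to the bottom of each interval gives $\tau=2n^2$.
Thus \eqref{eq:LM} holds with $B=e(n+1)$, and the cost of SEMC is polynomial in $n$ and $\max H$.
The relaxation time of the Metropolis chain alone is exponential in the barrier height.

\subsection{Comparison with a Frozen Reservoir}\label{sec:frozen}
Theorem \ref{thm:rate} also holds for the frozen reservoir, with $D_lf$ replaced by $wARf$ and $s_l^2(f)$ by $2\pi(fRf)-\pi(f^2)$; see Appendix \ref{app:rate}.
The two models can differ greatly.
Let $H$ be constant and $P_l=\Pi$, so that $A=R=I-\Pi$, and let $f$ be centered.
For the frozen reservoir, the asymptotic variance of $\eta_L(f)$ is $L\,\pi(f^2)$.
For SEMC, $D_lf=(1-e^{-1})f$, the sum defining $\sigma^2$ telescopes, and the variance is $\pi(f^2)$.

\subsection{Setting the Inverse Temperatures}
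Some relation between the spacing and the kernel is necessary, even with a global spectral gap.

\begin{proposition}\label{prop:lower}
Let $\Theta=\{0,1\}$, $1<M\le2$ and $\tau\ge1$. Let $\pi_l(1)/\pi_l(0)=M^{l-L}$ and $P_lf=(1-1/\tau)f+\pi_l(f)/\tau$.
Then \eqref{eq:two} holds, every $P_l$ has spectral gap $1/\tau$, and the asymptotic variance of $\eta_L(f)$ is at least
\[
\tfrac14\big(Me^{-6/\tau}\big)^{L-1}\Var_{\pi_L}(f).
\]
\end{proposition}

The proof is in Appendix \ref{app:stab}.
The variance grows exponentially when $\log M>6/\tau$, although every exchange is accepted with probability at least $1/2$.
Hence the condition $\log M\le1/(12\tau)$ in Theorem \ref{thm:stab}(c) is sharp up to a constant factor for large $\tau$.

\section{Discussion}
Nabika et al.\ suggested that the extra sampling of the previous level contributes to the performance of SEMC, and that the number of MCMC steps need not be tuned.
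Section \ref{sec:frozen} and Theorem \ref{thm:main} support both suggestions, provided that the ladder is fine enough.
Proposition \ref{prop:lower} shows that a high exchange rate alone does not guarantee this.
That is consistent with the loss of accuracy they observed for strongly correlated parameters.

Compared with the multimodal SMCS bound of \cite{LS}, Theorem \ref{thm:main} needs Poincar\'e rather than log-Sobolev inequalities, allows unbounded test functions, and uses one MCMC step per sample.
It requires a finer ladder, however.
Under global mixing, the SMCS bounds of \cite{LCV} have smaller exponents than ours. We do not claim that SEMC is faster than SMCS.

\section{Conclusion and Future Work}
We have strengthened the consistency theorem for SEMC to sub-Gaussian concentration, a central limit theorem and a polynomial cost bound under local mixing, all for the algorithm that overwrites its reservoir.
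Like the theorem of \cite{SEMC}, our results concern fixed temperatures, fixed kernels and one chain per stage.
Adaptive tuning and parallel chains remain to be analyzed, and we do not expect the exponents in Theorem \ref{thm:main} to be optimal.

\appendix
\section{Identities for One Stage}\label{app:id}
We use martingales built from Poisson equations, as is standard for interacting MCMC \cite{Atchade,BDD,FMPV,FDJ}. The function $h_t$ is added to account for the overwriting.

Write $\ip\cdot\cdot$ for the inner product of $L^2(\pi)$, $\|\cdot\|_\pi$ and $\|\cdot\|_\mu$ for $L^2$ norms of functions, and $\|\cdot\|_p$ for $L^p$ norms of random variables.
Let $\xi_i=\nu_i-\mu$, and let $\cF_i$ be the whole history up to $(X_i,\nu_i)$.
Whether or not the exchange is accepted,
\begin{equation}\label{eq:cons}
T(\nu_{i+1}-\nu_i)=\delta_{X_i'}-\delta_{X_{i+1}}.
\end{equation}
Given $\cF_i$ and $X_i'$, the state $X_{i+1}$ is drawn from the kernel $I-A_{\nu_i}=S-A_{\xi_i}$.

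Put $W=[\inf w,\sup w]$, $\chi_s=\one\{w\le s\}$ and $\psi_s=\one\{w>s\}/w$. Then
\begin{equation}\label{eq:alpha}
\alpha(x,y)=1-\int_W\psi_s(x)\chi_s(y)\,ds,\qquad \int_W\psi_s\,ds\le1 .
\end{equation}
Hence, whenever $\xi(1)=0$,
\begin{equation}\label{eq:rep}
A_\xi d=-\xi(d)-\int_W\big[\xi(\chi_s)\,\psi_sd-\xi(\chi_sd)\,\psi_s\big]ds .
\end{equation}

The first lemma collects facts about the independence sampler $S$; compare \cite{Liu}.

\begin{lemma}\label{lem:op}
The operator $A$ is self-adjoint on $L^2(\pi)$, and $M_l^{-1}I\le A\le I$ on centered functions.
We have $(I-PS)R=I-\Pi$, and $R$ has norm at most $2M_l$ in the supremum norm and on each $L^p(\pi)$.
Moreover, $\pi(A_\xi d)=-\xi(wAd)$.
\end{lemma}
\begin{proof}
The function $w(x)\alpha(x,y)=\min\{w(x),w(y)\}$ is symmetric. This gives self-adjointness and the last identity. Also
\begin{align*}
\ip f{Af}&=\tfrac12\iint\min\{w(x),w(y)\}(f(x)-f(y))^2\mu(dx)\mu(dy)\\
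&=\int_0^\infty\big[\mu(w>s)\,\mu(f^2\one_{w>s})-\mu(f\one_{w>s})^2\big]ds\le\pi(f^2).
\end{align*}
The inequality $\min\{w(x),w(y)\}\ge w(x)w(y)/M_l$ gives the lower bound on $A$, and it shows that $S(x,\cdot)\ge\pi/M_l$.
Thus $PS=M_l^{-1}\Pi+(1-M_l^{-1})Q$ for a $\pi$-invariant Markov kernel $Q$. The claims about $R$ follow.
\end{proof}

For bounded $f,\phi$ with $\pi(f)=0$ and for $0\le n\le T$, put
\[
\Err_n(f,\phi)=\frac1T\sum_{i<n}f(X_i)+\xi_n(\phi).
\]
Solve \eqref{eq:ode} backward from $h_t=\phi$ at $t=n/T$, and put $d_t=g_t-h_t$.
A subscript $i$ or $n$ on these functions stands for the time $i/T$ or $n/T$.
The equation is linear with bounded coefficients. Hence $g,h,d$ and their first two time derivatives have norm at most $C(\|f\|+\|\phi\|)$.
This holds in the supremum norm with $C=C(M_l)$, and under \eqref{eq:two} in each $L^p(\pi)$ with $C=C(M)$.
Note that $\mu(h_t)$ is constant, so $D_lf$ is centered.

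\begin{lemma}[Error decomposition]\label{lem:dec}
Let $U_i=d_i(X_{i+1})+h_i(X_i')$ and $\Delta_i=U_i-\E[U_i|\cF_i]$. Then
\begin{equation}\label{eq:dec}
\Err_n(f,\phi)=\xi_0(h_0)+\frac1T\Big(\sum_{i<n}\Delta_i+Z'-Z\Big),
\end{equation}
where
\begin{align}
Z'&=g_0(X_0)-g_n(X_n)+\sum_{i<n}\big[(g_{i+1}-g_i)(X_{i+1})+T\xi_{i+1}(h_{i+1}-h_i)-\xi_i(\dot h_i)\big],\notag\\
Z&=\sum_{i<n}(P-\Pi)A_{\xi_i}d_i(X_i)\notag\\
&=\int_W\sum_{i<n}\big[\xi_i(\chi_sd_i)(P-\Pi)\psi_s-\xi_i(\chi_s)(P-\Pi)(\psi_sd_i)\big](X_i)\,ds.\label{eq:Z}
\end{align}
\end{lemma}
\begin{proof}
Equation \eqref{eq:ode} gives $(I-P)g+PAd=f$. Therefore
\begin{equation}\label{eq:drift}
\E[U_i|\cF_i]=(Pg_i-PA_{\nu_i}d_i)(X_i)=(g_i-f-PA_{\xi_i}d_i)(X_i).
\end{equation}
Let $V_i=g_i(X_i)+T\xi_i(h_i)$. By \eqref{eq:cons},
\begin{equation}\label{eq:V}
V_{i+1}-V_i=U_i-g_i(X_i)+(g_{i+1}-g_i)(X_{i+1})+T\xi_{i+1}(h_{i+1}-h_i).
\end{equation}
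Lemma \ref{lem:op} gives $\pi(A_{\xi_i}d_i)=\xi_i(\dot h_i)$. Summing over $i$ proves \eqref{eq:dec}, and \eqref{eq:rep} gives \eqref{eq:Z}.
\end{proof}

The term $Z'$ is of order one, because
\begin{equation}\label{eq:disc}
T\xi_{i+1}(h_{i+1}-h_i)-\xi_i(\dot h_i)=(\delta_{X_i'}-\delta_{X_{i+1}})(h_{i+1}-h_i)+\xi_i\big(T(h_{i+1}-h_i)-\dot h_i\big),
\end{equation}
and both functions on the right have norm at most $C(\|f\|+\|\phi\|)/T$.
The next identity handles $Z$.

\begin{lemma}[Averaging]\label{lem:avg}
Let $z_i$ be adapted real variables and $u_i$ deterministic bounded functions.
Put $G_i=RPu_i$ and $\Delta_i^G=G_i(X_{i+1})-\E[G_i(X_{i+1})|\cF_i]$. Then, for all $n\le T$,
\begin{align}
\sum_{i<n}z_i(P-\Pi)u_i(X_i)={}&z_0G_0(X_0)-z_nG_n(X_n)+\sum_{i<n}(z_{i+1}G_{i+1}-z_iG_i)(X_{i+1})\notag\\
&+\sum_{i<n}z_i\Delta^G_i-\sum_{i<n}z_iPA_{\xi_i}G_i(X_i).\label{eq:avg}
\end{align}
\end{lemma}
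\begin{proof}
We have $(P-\Pi)u_i=(I-PS)G_i$ and $\E[G_i(X_{i+1})|\cF_i]=(PS-PA_{\xi_i})G_i(X_i)$. Now sum by parts.
\end{proof}

We call the terms on the right of the first line of \eqref{eq:avg} the \emph{variation terms}.

Finally, we recall the Glivenko--Cantelli brackets.
Take the $(j/m)$-quantiles $s_j$ of $w$ under $\mu$, for $0<j<m$. Consider the $2m$ functions $0$, $1$, $\one\{w\le s_j\}$ and $\one\{w<s_j\}$.
Each $\chi_s$ lies between two of them whose $\mu$-means differ by at most $1/m$. Hence, for $0\le d\le1$,
\begin{equation}\label{eq:br}
\sup_s|\xi_i(\chi_sd)|\le\frac1m+\max_\chi|\xi_i(\chi d)|,
\end{equation}
where $\chi$ runs over these $2m$ functions.

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}
Here $C$ depends only on $L$ and $\max_lM_l$, and $p_0=2+\log T$.
For martingale differences and $p\ge2$, we use the inequality $\|\sum\Delta_i\|_p^2\le(p-1)\sum\|\Delta_i\|_p^2$ of \cite{Rio}. Put
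\[
b_i(d)=|\xi_i(d)|+\sup_s|\xi_i(\chi_sd)|+\|d\|_\infty\sup_s|\xi_i(\chi_s)|.
\]
By \eqref{eq:alpha} and \eqref{eq:rep}, $|A_{\xi_i}d|\le b_i(d)$ everywhere.

\begin{lemma}\label{lem:crude}
For $p\ge p_0$ and $|f|,|\phi|,|d|\le1$, both $\|\Err_n(f,\phi)\|_p$ and $\|b_n(d)\|_p$ are at most $C\sqrt{p/T}$.
\end{lemma}
\begin{proof}
Let $\omega_i=\sup_{|\phi|\le1}\|\xi_i(\phi)\|_p$.
Apply \eqref{eq:br} with $m=T$ to the positive and negative parts of $d$. Since $(2T)^{1/p}\le e$, we get $\|b_i(d)\|_p\le C(\omega_i+1/T)$.
Also $|Z'|\le C$ and $|Z|\le2\sum_ib_i(d_i)$. So \eqref{eq:dec} gives
\[
\|\Err_n(f,\phi)\|_p\le C\omega_0+C\sqrt{p/T}+\frac CT\sum_{i<n}\omega_i .
\]
Taking $f=0$ and applying Gronwall's lemma gives $\omega_n\le C(\omega_0+\sqrt{p/T})$. The same bound then follows for general $f$.
Finally, $\omega_0\le C\sqrt{p/T}$, by independence when $l=2$ and by induction on $l$ afterwards.
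\end{proof}

\begin{lemma}\label{lem:Z}
For $|f|,|\phi|\le1$, we have $\|Z\|_{p_0}\le Cp_0^2$.
\end{lemma}
\begin{proof}
In \eqref{eq:Z}, split $\psi_s$ into $\psi_s\one\{w<1/T\}$ and $\psi_s\one\{w\ge1/T\}$.
The first part contributes at most
\[
\max_{i<n}b_i(d_i)\cdot\sum_{i<n}(P+\Pi)\one\{w<1/T\}(X_i).
\]
We have $\pi(w<1/T)\le1/T$. By Lemma \ref{lem:crude}, the two factors therefore have $L^{2p_0}$ norms at most $C\sqrt{p_0/T}$ and $C\sqrt{p_0T}$.
Their product has $L^{p_0}$ norm at most $Cp_0$.

The second part is bounded by $a_s=1/\max\{s,1/T\}$.
For each $s$ it gives two sums of the form \eqref{eq:avg}. In both, $z_i$ is $\xi_i$ applied to a bounded function, $|z_{i+1}-z_i|\le C/T$, $|u_i|\le Ca_s$ and $|u_{i+1}-u_i|\le Ca_s/T$.
The variation terms are at most $Ca_s$.
The martingale has $L^{p_0}$ norm at most $Ca_s(p_0\sum_i\|z_i\|_{p_0}^2)^{1/2}\le Ca_sp_0$.
The last sum has norm at most $\sum_i\|z_i\|_{2p_0}\|b_i(G_i)\|_{2p_0}\le Ca_sp_0$.
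Since $\int_Wa_s\,ds\le Cp_0$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Apply \eqref{eq:dec} at stage $l$. The term $\xi_0(h_0)$ equals $\Err_T(h_0-\mu(h_0),0)$ for stage $l-1$, so we can repeat this down to stage $1$, whose samples are independent.
The result is $1/T$ times a martingale with at most $LT$ bounded increments, plus a remainder of $L^{p_0}$ norm at most $Cp_0^2/T$.
This proves the bias bound.
It also gives $\|\Err_n(f,\phi)\|_p\le C\sqrt{p/T}$ for $2\le p\le p_0$, and Lemma \ref{lem:crude} covers larger $p$. These moment bounds imply the sub-Gaussian tails in (i).

For (ii), the same expansion gives
\[
\sum_l(\eta_l-\pi_l)(\varphi_l)=\eta_1(f_1)+\frac1T\sum_{l=2}^L\sum_{i<T}\Delta_{l,i}+O_{L^2}\Big(\frac{\log^2T}{T}\Big),
\]
where $\Delta_{l,i}$ is built from $f=f_l$, $\phi=0$ and $n=T$.
The increments are bounded. By the martingale central limit theorem \cite[Corollary 3.1]{HH}, it suffices to show that $T^{-1}\sum_i\E[\Delta_{l,i}^2|\cF_i]\to s_l^2(f_l)$ in probability.

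By \eqref{eq:drift} and Lemma \ref{lem:crude}, $\E[\Delta_{l,i}^2|\cF_i]$ differs from $\gamma_{i/T}(X_i)$ by $O(\sqrt{p_0/T})$ in $L^2$, where
\[
\gamma_t=P\big(S(d_t^2)+2h_tSd_t+h_t^2\big)-(g_t-f)^2 .
\]
The map $t\mapsto\gamma_t$ is Lipschitz in the supremum norm.
Approximate it by a step function and apply Lemma \ref{lem:crude} to the partial sums. This gives $T^{-1}\sum_i\gamma_{i/T}(X_i)\to\int_0^1\pi(\gamma_t)\,dt$ in probability. Now
\[
\pi(\gamma_t)=\pi(g_t^2)-2\ip{h_t}{Ad_t}-\pi((g_t-f)^2)=2\ip f{g_t}-\pi(f^2)+\frac d{dt}\mu(h_t^2),
\]
so the integral is $s_l^2(f)$. In particular, $s_l^2(f)\ge0$.
The statement on $\widehat F$ follows from \eqref{eq:F}, part (i) and a Taylor expansion of the logarithm.
\end{proof}

For the frozen reservoir, take $g=d=Rf$ and $U_i=g(X_{i+1})$. Then \eqref{eq:drift} holds with $\xi_i=\xi_0$.
Summing it gives \eqref{eq:dec} with $h_0=\phi+(n/T)wARf$ and $Z'=g(X_0)-g(X_n)$.
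The estimates above are unchanged, and $\gamma_t=PS(g^2)-(g-f)^2$. This proves the variant used in Section \ref{sec:frozen}.

\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}
Here $C$ depends only on $M$. By \eqref{eq:two}, $1/M\le w\le M$, $\alpha\ge1/M$ and $\psi_s\le M$.
Let $\varepsilon=c/(K\Lambda)$, where $c=c(M)\le1$ is chosen small below. Until that choice, the constants $C$ do not depend on $c$.
We may assume that $T\ge C_1L^2\varepsilon^{-4}$ for a large $C_1=C_1(M)$, since otherwise $\cG=\emptyset$ satisfies the theorem.

At each stage, put $G^s=RP\psi_s$ and
\begin{align*}
\Gamma_s(\xi)&=|\xi(G^s)|+\int_W\big(|\xi(\chi_r)|+|\xi(\chi_rG^s)|\big)dr,\\
\Xi(\xi)&=\sup_s|\xi(\chi_s)|+\Big(\frac1{|W|}\int_W\Gamma_s(\xi)^2ds\Big)^{1/2},
\end{align*}
omitting the last term if $|W|=0$.
By \eqref{eq:rep}, $|A_{\xi_i}G^s|\le C\Gamma_s(\xi_i)$.
Since $\Xi$ is a seminorm, \eqref{eq:cons} gives $|\Xi(\xi_{i+1})-\Xi(\xi_i)|\le C_0/T$ with $C_0=C_0(M)\ge1$.

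Let $I_{l,i}$ be the indicator that $\Xi\le\varepsilon$ at all steps $0,\dots,T$ of stages $2,\dots,l-1$ and at steps $0,\dots,i$ of stage $l$. Set $I_{1,T}=1$ and $\cG=\{I_{L,T}=1\}$.
Within stage $l$, write $I_i=I_{l,i}$ and $J=I_{l-1,T}$.

The idea of propagating a density bound along good events comes from the analysis of SMCS in \cite{MMS}.

\begin{lemma}[Domination]\label{lem:dom}
For $f\ge0$ and at every step of every stage, each of $\E[Jf(X_i)]$, $\E[Jf(X_i')]$ and $\E[J\nu_i(f)]$ is at most $C\pi(f)$.
\end{lemma}
\begin{proof}
Let $\kappa_l$ be the least constant with $\E[I_{l,T}\eta_l]\le\kappa_l\pi_l$. Then $\kappa_1=1$. Write $\kappa=\kappa_{l-1}$.

\emph{Step 1: a bound within one stage.}
The measures $m_i=\E[J\delta_{X_i}]$ and $\bar\nu_i=\E[J\nu_i]$ satisfy
\[
\bar\nu_0\le M\kappa\pi,\quad m_0\le M\bar\nu_0,\quad m_{i+1}\le(1-M^{-1})m_iP+\bar\nu_i,\quad \bar\nu_{i+1}\le\bar\nu_i+m_iP/T.
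\]
By induction, $\bar\nu_i\le M\kappa(1+M/T)^i\pi$ and $m_i\le M^2\kappa(1+M/T)^i\pi$.
The lemma therefore holds with $C\kappa$ in place of $C$. It remains to bound $\kappa_l$ uniformly in $l$.

\emph{Step 2: a nonnegative version of \eqref{eq:ode}.}
Let $f\ge0$ be bounded, and let $a(x)=\int\alpha(x,y)\mu(dy)\in[1/M,1]$. Solve
\[
g_t=\sum_{j\ge0}\big(P(1-a)\big)^j\big(f+P(ah_t)\big),\qquad h_t=\int_t^1e^{-(s-t)wa}\,wa\,g_s\,ds,
\]
where $1-a$ acts by multiplication. Picard iteration shows that $g,h\ge0$.
With $d=g-h$, we have $(I-P)g+P(ad)=f$ and $\dot h=-wad$.
Hence $\mu(\dot h)=-\pi(ad)=-\pi(f)$, and so $\mu(h_0)=\pi(f)$.
The functions $g,h$ and their first two derivatives have $L^1(\pi)$ norm at most $C\pi(f)$.

Since $w(y)a(y)=\int\alpha(x,y)\pi(dx)$, formula \eqref{eq:alpha} gives
\[
A_{\nu_i}d=ad-\nu_i(wad)-\int_W\big[\xi_i(\chi_s)\psi_sd-\nu_i(\chi_sd)(\psi_s-\pi(\psi_s))\big]ds .
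\]
With $U_i=d_i(X_{i+1})+h_i(X_i')$, it follows that
\begin{align}
\E[U_i|\cF_i]-g_i(X_i)={}&-f(X_i)-\nu_i(\dot h_i)\notag\\
&+\int_W\big[\xi_i(\chi_s)P(\psi_sd_i)-\nu_i(\chi_sd_i)(P-\Pi)\psi_s\big](X_i)\,ds.\label{eq:pos}
\end{align}

\emph{Step 3: summation.}
Let $V_i=g_i(X_i)+T\nu_i(h_i)\ge0$. Identities \eqref{eq:V} and \eqref{eq:disc} hold with $\nu$ in place of $\xi$.
Let $n_*$ be the first $i$ with $I_i=0$, or $T$ if there is none.
Sum \eqref{eq:V} over $i<n_*$, multiply by $J$ and take expectations. Step 1 gives the following bounds.
\begin{itemize}
\item $\E[JV_0]\le(T+C)\kappa\pi(f)$.
\item The increments of $g$ and the terms \eqref{eq:disc} contribute at most $C\kappa\pi(f)$.
\item The first term of the integral in \eqref{eq:pos} contributes at most $CT|W|\varepsilon\kappa\pi(f)$.
\item For the second term, use \eqref{eq:avg} with $z_i=\nu_i(\chi_sd_i)$, $G_i=G^s$ and $n=n_*$.
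We have $\E[J|z_0|]+\sum_{i<T}\E[J|z_{i+1}-z_i|]\le C\kappa\pi(f)$, which bounds the variation terms up to a factor $C$.
The stopped martingale has mean zero.
For $i<n_*$, we have $\int_W|z_i|\Gamma_s(\xi_i)\,ds\le|W|\varepsilon\,\nu_i(|d_i|)$. So the last sum contributes at most $CT|W|\varepsilon\kappa\pi(f)$.
\end{itemize}
Now $V_{n_*}\ge0$ and $TI_{l,T}\eta_l(f)\le J\sum_{i<n_*}f(X_i)$. Therefore
\[
\kappa_l\le\kappa_{l-1}(1+C/T+C|W|\varepsilon).
\]
The lengths $|W|$ sum to $\Lambda-1$ over the stages, so $\kappa_l\le\exp(CL/T+C\Lambda\varepsilon)\le C$.
\end{proof}

Let $\omega$ be the larger of $T^{-1/2}$ and $\sup\|I_n\Err_n(f,\phi)\|_2$.
The supremum is over all stages, all $n\le T$, and all bounded $f,\phi$ with $\pi(f)=0$ and $\|f\|_\pi,\|\phi\|_\pi\le1$.
It is finite by Lemma \ref{lem:dom}.

\begin{lemma}\label{lem:rem}
For such $f$ and $\phi$, we have $\|I_nZ\|_2\le CT|W|\varepsilon\omega$.
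\end{lemma}
\begin{proof}
Call $(z,u)$ admissible if it is as in Lemma \ref{lem:avg} and
\[
|z_i|\le1,\quad|z_{i+1}-z_i|\le\frac1{\varepsilon T},\quad\|u_i\|_\pi\le1,\quad\|u_{i+1}-u_i\|_\pi\le\frac1T .
\]
Let $Y$ be the supremum of $T^{-1}\|I_n\sum_{i<n}z_i(P-\Pi)u_i(X_i)\|_2$ over admissible pairs. It is finite by Lemma \ref{lem:dom}. We first show that $Y\le C\omega$.

Use \eqref{eq:avg} and $I_n\le I_i\le J$.
By Lemma \ref{lem:dom}, the variation terms contribute at most $C/(\varepsilon T)$ and the martingale at most $C/\sqrt T$. Both are at most $C\omega$.
By \eqref{eq:rep},
\begin{align*}
-PA_{\xi_i}G_i={}&\xi_i(G_i)+\int_W\big[\xi_i(\chi_r)\pi(\psi_rG_i)-\xi_i(\chi_rG_i)P\psi_r\big]dr\\
&+\int_W\xi_i(\chi_r)(P-\Pi)(\psi_rG_i)\,dr .
\end{align*}
The first line contributes at most $C\omega$.
For the second, let $y_i^r$ be $\xi_i(\chi_r)$ clipped to $[-\varepsilon,\varepsilon]$. The clipping has no effect when $I_n=1$ and $i\le n$.
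The pair $\big(z_iy_i^r/(2\varepsilon),\ \psi_rG_i/C\big)$ is admissible, so this line contributes at most $C\varepsilon Y$.
Thus $Y\le C\omega+C\varepsilon Y$, which gives $Y\le C\omega$ when $c$ is small.

We now bound the two parts of \eqref{eq:Z}.
The pair $(y_i^s/\varepsilon,\ \psi_sd_i/C)$ is admissible. So the part containing $\xi_i(\chi_s)$ contributes at most $CT|W|\varepsilon\omega$.

For the other part, use \eqref{eq:avg} with $z_i^s=\xi_i(\chi_sd_i)$ and $G_i=G^s$.
For each $s$, the variation terms multiplied by $J$ have $L^2$ norm at most $C$.
When $I_n=1$, the martingale equals $\sum_iI_iz_i^s\Delta_i^G$, which has norm at most $C\sqrt T\omega$.
Both bounds are at most $CT\varepsilon\omega$, because $\varepsilon,\omega\ge T^{-1/2}$.
Finally, the Cauchy--Schwarz inequality gives
\[
I_i\int_W|z_i^s|\,\Gamma_s(\xi_i)\,ds\le|W|\varepsilon\Big(\frac1{|W|}\int_WI_i|z_i^s|^2ds\Big)^{1/2}.
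\]
The right side has $L^2$ norm at most $C|W|\varepsilon\omega$. Summing over $i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Expand $\Err_n(f,\phi)$ by \eqref{eq:dec} down to stage $1$, and multiply by $I_{l,n}$.
The test function at each stage has $L^2$ norm at most $CK$.
The martingale of stage $j$ may be multiplied by $I_{j-1,T}$ without changing the product.
The resulting increments are orthogonal, also across stages, and each has $L^2$ norm at most $CK$ by Lemma \ref{lem:dom}.
That lemma and \eqref{eq:disc} also give $\|JZ'\|_2\le CK$ at each stage. With Lemma \ref{lem:rem}, we obtain
\[
\omega\le CK\sqrt{L/T}+CKL/T+CK\Lambda\varepsilon\,\omega .
\]
Fix $c$ so that the last term is at most $\omega/2$. Then $\omega\le CK\sqrt{L/T}$.

This is the first estimate for bounded $f$, and Lemma \ref{lem:dom} extends it to $L^2$.
The second follows from \eqref{eq:F}, because $|\log x|\le M|x-1|$ for $x\ge1/M$ and $\|w-1\|_\mu\le|W|$.

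It remains to bound $\Pr(\cG^c)$.
Chebyshev's inequality and \eqref{eq:br} with $m=\lceil8/\varepsilon\rceil$ give
\[
\Pr\big(I_n=1,\ \Xi(\xi_n)>\varepsilon/2\big)\le C\omega^2/\varepsilon^3 .
\]
The same bound holds for $\Pr(J=1,\ \Xi(\xi_0)>\varepsilon)$, since $\xi_0$ is the output error of the previous stage.
This covers a first violation at step $0$.
Suppose that the first violation occurs at a step $i\ge1$, and let $n<i$ be the last multiple of $\lfloor\varepsilon T/(2C_0)\rfloor$ before $i$.
Then $I_n=1$ and $\Xi(\xi_n)>\varepsilon/2$.
Each stage has at most $C/\varepsilon$ such values of $n$. Hence $\Pr(\cG^c)\le CL\omega^2/\varepsilon^4\le CK^6\Lambda^4L^2/T$.
\end{proof}

\section{Proofs of Theorem \ref{thm:stab} and Proposition \ref{prop:lower}}\label{app:stab}
Reducing error bounds to the stability of linear propagators follows \cite{EM,Schweizer}.
Our propagators are not given by nonnegative kernels, so we study their adjoints through an energy inequality.

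Let $P^*$ and $R^*$ be adjoints in $L^2(\pi)$, and let $A^{-1}$ be the inverse of $A$ on centered functions.
We write $\equiv$ for equality up to an additive constant. Given $u_0\in L^2(\mu)$, solve
\[
v_t=R^*Au_t,\qquad q_t=(I-P^*)v_t,\qquad\dot u_t=-wq_t .
\]
Here $v_t$ is the unique centered solution of $(I-SP^*)v_t=Au_t$. Equivalently, $q=A(u-P^*v)$, so
\begin{equation}\label{eq:uv}
u\equiv P^*v+A^{-1}q=v+(A^{-1}-I)q,\qquad 0\le A^{-1}-I\le(M_l-1)I .
\end{equation}

\begin{lemma}[Dissipation]\label{lem:diss}
We have $D_l^*u_0=\int_0^1v_t\,dt$, and
\[
-\frac d{dt}\|u_t\|_\mu^2\ge2\cE_l(v_t)\ge\|q_t\|_\pi^2,\qquad\|v_t\|_\pi\le M_l\|u_t\|_\mu .
\]
\end{lemma}
\begin{proof}
Let $g,h$ solve \eqref{eq:ode} for a centered $f$. Then
\[
\ip{Au}{g-h}=\ip v{f+PAh}-\ip{Au}h=\ip vf-\ip qh .
\]
Hence $\frac d{dt}\mu(u_th_t)=-\ip{v_t}f$. Integrating over $[0,1]$ identifies $D_l^*$.

By \eqref{eq:uv}, $-\frac d{dt}\|u\|_\mu^2=2\ip uq\ge2\ip vq=2\cE_l(v)$.
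Put $y=P^*v$, so that $v=y+q$ and $\|y\|_\pi\le\|v\|_\pi$. Then $2\cE_l(v)=\|v\|_\pi^2-\|y\|_\pi^2+\|q\|_\pi^2\ge\|q\|_\pi^2$. Finally,
\begin{align*}
M_l\|u\|_\mu^2\ge\ip u{Au}&=\ip y{Ay}+2\ip yq+\ip q{A^{-1}q}\\
&\ge M_l^{-1}\|y\|_\pi^2+\|v\|_\pi^2-\|y\|_\pi^2\ge M_l^{-1}\|v\|_\pi^2 .\qedhere
\end{align*}
\end{proof}

Below, $\vartheta(\lambda)=(1-e^{-\lambda})/\lambda$. This function decreases, and $\vartheta(1/\tau)\le1-1/(3\tau)$ for $\tau\ge1$.

\begin{proof}[Proof of Theorem \ref{thm:stab}]
(a) Lemma \ref{lem:diss} gives $\|D_l\|\le M_l$. All the $w_l$ are decreasing functions of $H$, so $\prod_lM_l=\sup\prod_lw_l$.

(b) Constants in this part are absolute, since $M\le7/6$. We compare $D_l$ with
\[
\widetilde D_lf=\int_0^1\Phi_t(wf)\,dt,\qquad\Phi_t=e^{-tw(I-P)} .
\]
The semigroup $\Phi_t$ is Markov and preserves $\mu$. Its adjoint in $L^2(\mu)$ is $\Phi_t^*=e^{-tw(I-P^*)}$.
Thus $\widetilde D_l$ is a contraction from $L^1(\pi)$ to $L^1(\mu)$, and $\widetilde D_l^*=\int_0^1\Phi_t^*dt$ preserves constants.

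\emph{Step 1: stability of $\widetilde D$.}
We use Nash's $L^1$--$L^2$ argument \cite{Nash}. A related bound on the variance between modes appears in \cite{LS}.
Suppose that $\pi(|f|)\le1$ and $\pi(f^2)\le2BM^3$.
Put $k_t=\Phi_t(wf)$ and $y(t)=\mu(k_t^2)$. Then $\pi(|k_t|)\le M$ and $y(0)\le2BM^4$. By \eqref{eq:LM},
\[
\dot y=-2\cE_l(k_t)\le-\lambda(y-BM^3),\qquad\lambda=\frac2{\tau M}\ge\frac1\tau .
\]
Write $\vartheta=\vartheta(\lambda)$. Since $\delta\le(1-\vartheta)/2$,
\[
\|\widetilde D_lf\|_\mu^2\le\int_0^1y\,dt\le2BM^3\Big(\vartheta M+\frac{1-\vartheta}2\Big)\le2BM^3 .
\]
So $\widetilde D_lf$ satisfies the same two conditions under $\mu$.
These conditions hold on the unit ball of $L^2$, and $2M^3\le4$. Hence every product $\widetilde D_{k+1}\cdots\widetilde D_l$ has norm at most $2\sqrt B$.

\emph{Step 2: the difference at one stage.}
Put $r_t=(A^{-1}-I)q_t$, so that $\|r_t\|_\pi\le\delta\|q_t\|_\pi$.
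By \eqref{eq:uv}, $v\equiv u-r$ and $\dot u=-w(I-P^*)(u-r)$. Duhamel's formula gives
\[
D_l^*u_0\equiv\widetilde D_l^*u_0+b,\qquad\|b\|_\pi\le C\delta\int_0^1\|q_t\|_\pi\,dt .
\]
The function $q$ solves the bounded linear equation $\dot q=-(I-P^*)R^*A(wq)$. Hence $\|q_t\|_\pi\le C\|q_s\|_\pi$ for all $s,t\in[0,1]$. With Lemma \ref{lem:diss},
\begin{align}
\|b\|_\pi^2\le C\delta^2\int_0^1(1-t)\|q_t\|_\pi^2\,dt
&\le C\delta^2\Big(\|u_0\|_\mu^2-\int_0^1\|u_t\|_\mu^2\,dt\Big)\notag\\
&\le C\delta^2\big(\|u_0\|_\mu^2-M^{-2}\|D_l^*u_0\|_\pi^2\big).\label{eq:tel}
\end{align}

\emph{Step 3: summation over stages.}
Let $u^{(k)}$ be a unit vector of $L^2(\pi_k)$, and put $u^{(j)}=D_j^*u^{(j-1)}$ for $k<j\le l$. Let $b_j$ be the corresponding differences.
Each $u^{(j)}$ has norm at most $K$. Summing \eqref{eq:tel} gives $\sum_j\|b_j\|_{\pi_j}^2\le C\delta^2K^2(1+2\delta L)$. Moreover,
\[
u^{(l)}\equiv\widetilde D_l^*\cdots\widetilde D_{k+1}^*u^{(k)}+\sum_{j=k+1}^l\widetilde D_l^*\cdots\widetilde D_{j+1}^*b_j .
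\]
Since $u^{(l)}$ is centered, its norm is at most that of the right side. Step 1 and the Cauchy--Schwarz inequality yield
\[
K\le2\sqrt B+C\sqrt{B\delta^2L(1+\delta L)}\;K .
\]
By (a), $K$ is finite. Hence $K\le4\sqrt B$ when $c_0$ is small.

(c) Let $\cC$ be the space of functions that are constant on each cell.
For $c\in\cC$ we have $Pc=c$, hence $P^*c=c$ because $P$ is a contraction. It follows that $D_l^*c\equiv c$.

For $\|u_0\|_\mu=1$, put $x(t)=\int_0^t\dist_\pi(v_s,\cC)^2ds$, with the distance taken in $L^2(\pi)$.
The hypothesis says that $\dist_\pi(v,\cC)^2\le\tau\cE_l(v)$.
So Lemma \ref{lem:diss} gives $\|u_t\|_\mu^2\le1-2x/\tau$ and $\dot x\le M^2(1-2x/\tau)$.
Thus $x(1)\le\rho^2$, and $\dist_\pi(D_l^*u_0,\cC)\le\rho$.

Split a unit vector of $L^2(\pi_k)$ orthogonally as $c_k+r_k$ with $c_k\in\cC$.
Split recursively $D_j^*r_{j-1}=c_j+r_j$ in $L^2(\pi_j)$.
Then $\|r_j\|_{\pi_j}\le\rho^{j-k}$, and $\|c_j\|_{\pi_j}\le M\rho^{j-k-1}$ for $j>k$.
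The image at level $l>k$ is centered and equals $r_l+\sum_{j=k}^lc_j$ up to a constant.
Since $\|c_j\|_{\pi_l}\le\sqrt{B'}\|c_j\|_{\pi_j}$, we obtain
\[
K\le1+\sqrt{B'}\Big(1+\frac M{1-\rho}\Big)\le\frac{3M\sqrt{B'}}{1-\rho}.
\]
If $\tau\le3/2$, then $\rho^2\le3/4$.
If $\log M\le1/(12\tau)$, then $\rho^2=M^2\vartheta(2M^2/\tau)\le e^{-1/(6\tau)}$, so $1/(1-\rho)\le13\tau$. These give the two numerical bounds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
The model is tempering with $H(1)=0$, $H(0)=(L-1)\log M$ and equal spacing.
Write $\nabla u=u(1)-u(0)$, and suppose that $\nabla u_0=1$.
The centered functions form a line, on which $A^{-1}-I$ is a scalar $a\in[0,1]$.
Since $q=v/\tau$, \eqref{eq:uv} gives $\nabla u=(1+a/\tau)\nabla v$. Also
\[
\frac d{dt}\nabla u=-\frac{w(1)\pi(0)+w(0)\pi(1)}{\tau}\,\nabla v,
\]
and the numerator is at most $2$. Hence $\nabla u_t\ge e^{-2/\tau}$ and $\nabla D_l^*u_0\ge e^{-3/\tau}$.

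A centered $u$ has squared norm $\pi_l(0)\pi_l(1)(\nabla u)^2$. The coefficient is $1/4$ for $l=L$ and at most $M^{1-L}$ for $l=1$.
Therefore $\|D_2\cdots D_L\|^2\ge\frac14(Me^{-6/\tau})^{L-1}$.
Every nonzero centered $f$ attains this norm, and $\sigma^2\ge\pi_1(f_1^2)$ in Theorem \ref{thm:rate}(ii).
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Let $\Omega=\{H\le H_*\}$ and $\zeta=\pi_1(\Omega^c)$.
If the stated bound on $\Pr(\cG^c)$ is at least $1$, take $\cG=\emptyset$.
Otherwise, for large $C$, we have $\zeta\le1/T$ and $B\zeta\le1/4$.
The function $e^{-\beta H}$ is no larger on $\Omega^c$ than on $\Omega$, so $\pi_l(\Omega^c)\le\zeta$ for all $l$. Put $\pi_l^\Omega=\pi_l(\cdot|\Omega)$.

At stage $l$, let $\lambda$ be the normalized restriction to $\Omega$ of the measure $\int_{\Omega^c}\pi(dx)P(x,\cdot)$. If that restriction vanishes, let $\lambda=\pi^\Omega$. Define
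\[
P^\Omega(x,\cdot)=P(x,\cdot\cap\Omega)+P(x,\Omega^c)\,\lambda\qquad(x\in\Omega).
\]

\begin{lemma}\label{lem:res}
The kernel $P^\Omega$ preserves $\pi^\Omega$ and satisfies \eqref{eq:LM} with constants $2\tau$ and $4B$.
\end{lemma}
\begin{proof}
The stationary flows into and out of $\Omega$ are equal, which gives invariance.
Extend $f\in L^2(\pi^\Omega)$ to $\hat f$ by the constant $\lambda(f)$ on $\Omega^c$.
We have $\int(f(x)-f(y))^2\lambda(dy)=(f(x)-\lambda(f))^2+\Var_\lambda(f)$. With the equality of the flows, this gives $\cE_l(\hat f)=\pi(\Omega)\cE_l^\Omega(f)$.
Also
\[
\pi(|\hat f|)^2\le2\pi(|f|\one_\Omega)^2+2\zeta\,\pi(\hat f^2).
\]
Since $B\zeta\le1/4$, inequality \eqref{eq:LM} gives $\pi(\hat f^2)\le2\tau\cE_l(\hat f)+4B\pi(|f|\one_\Omega)^2$. Divide by $\pi(\Omega)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The restricted model satisfies \eqref{eq:two} with $M=e^{H_*/(L-1)}$. Hence $\delta\le2H_*/(L-1)$ and $\Lambda\le3H_*$.
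By Lemma \ref{lem:res} and the lower bound on $L$, Theorem \ref{thm:stab}(b) applies and gives $K\le8\sqrt B$.
Theorem \ref{thm:finite}, used with $M=2$, then gives the stated error bounds for the restricted model, on an event $\cG^\Omega$ of probability at least $1-CB^3H_*^4L^2/T$.

Run the restricted sampler by drawing from $\pi_1$ or $P_l$, and redrawing from $\pi_1^\Omega$ or $\lambda$ whenever the result is outside $\Omega$.
The initial selections and the exchanges depend only on ratios of weights. So the original sampler can be coupled to agree with the restricted one until the first redraw.
Let $\cG$ be the event that $\cG^\Omega$ holds and no redraw occurs.
Lemma \ref{lem:dom} for the restricted sampler gives
\[
\Pr(\cG^\Omega\setminus\cG)\le T\zeta+\sum_{l\ge2}\sum_{i<T}\E[JP_l(X_i,\Omega^c)]\le CLT\zeta .
\]

Finally, if $\pi_l(f)=0$, then $\Var_{\pi_l^\Omega}(f)\le2\pi_l(f^2)$ and $\pi_l^\Omega(f)^2\le2\zeta\,\pi_l(f^2)$.
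The two free energies differ by $|\log(\pi_L(\Omega)/\pi_1(\Omega))|\le2\zeta$.
Since $\zeta\le1/T$, both error bounds transfer to the original model.
\end{proof}

\end{document}
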